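# On structured sampling, structured recovery and ℓ¹ minimization beyond sparsity in levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparsity in levels is a structure that the sampling matrix can exploit while the decoder remains ordinary ℓ¹ minimization. Finer structure is usually left to model-based decoders. We determine how much of it can be exploited by designing the matrix alone. Consider a sparsity pattern in ℂⁿ with total sparsity s̃, entropy H and local sparsities at least 2, and let Λ ≥ 8 log n. For every family of at most exp(Λ) supports obeying the pattern, some matrix with O(s̃ + H/log(2 + H/Λ)) rows gives exact ℓ¹ recovery on all of them. For a random family this order is optimal with high probability, and we also find the sharp cost of stability. For N×N wavelet coefficients supported near a bounded number of smooth edges, O(N) designed measurements give exact recovery, whereas every Fourier sampling pattern needs order N log N. For Lipschitz edges, a deterministic matrix recovers with an absolute stability constant from N exp(O(√(log log N))) measurements.**

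## I. Introduction

Compressed sensing seeks to recover $w\in\mathbb C^n$ from $Uw$, where $U\in\mathbb C^{m\times n}$ and $m\ll n$, by solving

$$\min_{w'\in\mathbb C^n}\|w'\|_1\quad\text{such that}\quad Uw'=Uw. \tag{1}$$

When $w$ holds the wavelet coefficients of an image, much more is known about its support than its size. This knowledge can be used in two ways.

The first is *structured sampling*, which keeps (1) and adapts $U$. Multilevel sampling [3] does this for signals with a prescribed sparsity in each wavelet level. The RIP in levels of Bastounis and Hansen [1], [2] gives the corresponding theory of uniform recovery (see also [4]).

The second is *structured recovery*, which keeps a generic $U$ and changes the decoder. Here any family $\mathcal F$ of supports of size $s$ can be handled with $O(s+\log|\mathcal F|)$ measurements [5], [6], although the decoder may have to search through $\mathcal F$.

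In [1] the two approaches are treated as separate subjects. It is also noted there that sparsity in levels admits many more supports than real images produce. This leaves a basic question. Are levels the limit of what sampling can exploit, or can finer structure also be built into the matrix?

We answer this for models described by their sparsity pattern and their cardinality. Theorem 1 gives a number of measurements that suffices for every such model and is necessary, up to an absolute constant, for a random one. In particular, if $n$ is polynomial in $s$ and $\log|\mathcal F|\le s^{1-\varepsilon}$, then (1) attains the optimal count $O(s)$ for exact recovery. Theorem 3 treats images with edges, and shows that this gain is unavailable to Fourier sampling. Our matrices are freely designed, and their constants are too large for practical use.

## II. Sparsity models and recovery

### *A. Models inside a sparsity pattern*

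Let $0=M_0<M_1<\dots<M_l=n$. The $j$th *level* is $\{M_{j-1}+1,\dots,M_j\}$ and has size $n_j$. A set is $(\mathbf s,\mathbf M)$-*sparse* if it has at most $s_j$ elements in level $j$, for each $j$. Throughout, we assume $2\le s_j\le n_j$ and put

$$\tilde s=\sum_j s_j,\qquad H=\sum_j s_j\log(en_j/s_j).$$

We call $H$ the *entropy* of the pattern. Note that $\tilde s\le H\le n$. A *permutation in levels* is a permutation mapping each level to itself.

**Definition 1.** *A* model *is a non-empty family $\mathcal F$ of $(\mathbf s,\mathbf M)$-sparse sets. We write $\sigma_{\mathcal F}(w)_1=\min_{S\in\mathcal F}\|w_{S^c}\|_1$.*

**Definition 2.** *A matrix $U$* recovers $\mathcal F$ with constant $\Gamma<\infty$ *if*

$$\|w-\tilde w\|_1\le\Gamma\,\sigma_{\mathcal F}(w)_1$$

*whenever $U\tilde w=Uw$ and $\|\tilde w\|_1\le\|w\|_1$. It recovers $\mathcal F$* exactly, *or with constant $\infty$, if every $w$ with $\sigma_{\mathcal F}(w)_1=0$ is the unique solution of (1).*

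This is the noiseless form of the ℓ¹ estimate in [1, Theorem 2]. We use the usual null space criteria (compare [14, Chapter 4]).

**Lemma 1.** *(i) Let $\|\tilde w\|_1\le\|w\|_1$, $h=w-\tilde w$ and $0<\mu\le1$. If $\|h_S\|_1\le(1-\mu)\|h_{S^c}\|_1+\tau$, then*

$$\|h\|_1\le\frac{4-2\mu}{\mu}\|w_{S^c}\|_1+\frac{2\tau}{\mu}.$$

*In particular, $U$ recovers $\mathcal F$ with constant 4 if $\|h_S\|_1\le\|h\|_1/4$ for all $h\in\ker U$ and $S\in\mathcal F$.*

*(ii) Suppose that $U$ recovers $\mathcal F$ with constant $\Gamma$. For $0\ne h\in\ker U$ and $S\in\mathcal F$, the difference $\|h_{S^c}\|_1-\|h_S\|_1$ is positive and at least $2\|h\|_1/\Gamma$.*

*Proof.* (i) The inequality $\|\tilde w\|_1\le\|w\|_1$ gives $\|h_{S^c}\|_1\le\|h_S\|_1+2\|w_{S^c}\|_1$. Hence $\mu\|h_{S^c}\|_1\le2\|w_{S^c}\|_1+\tau$. Insert this into $\|h\|_1\le(2-\mu)\|h_{S^c}\|_1+\tau$. For the last claim take $\mu=2/3$.

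(ii) If the difference is not positive, then $w=h_S$ and $\tilde w=-h_{S^c}$ contradict exact recovery. Otherwise choose $\theta$ so that $\theta\|h_{S^c}\|_1$ is half of the difference. The vectors $w=h_S+\theta h_{S^c}$ and $\tilde w=w-h$ have equal ℓ¹ norms, and Definition 2 gives the bound. ∎

### *B. Is a structured decoder necessary?*

With a Gaussian matrix, (1) needs order $s\log(n/s)$ measurements even for one support [18]. No matrix does better on all $s$-sparse vectors [8], [9].

The closest result for general models that we know is due to Indyk and Razenshteyn [7]. They construct matrices that nearly preserve the ℓ¹ norm of model-sparse vectors. Their row count has the same form as the one-level, $\Gamma=\infty$ case of (2) below. Their approximation factor is constant, but their decoder enumerates the model and takes exponential time in general. Their lower bounds concern norm preservation rather than (1).

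For (1) itself, Barvinok, Lee and Novik [10] place the vertices of a centrally symmetric polytope in tight clusters, so that most $s$-subsets form faces. Their bound is useful when the dimension is exponential in $s$. Our construction uses clustering at many scales. Its second-order estimates follow an idea from super-resolution [11].

## III. The number of measurements

Unless stated otherwise, implied constants and the constants $c,C>0$ are absolute. In particular, they do not depend on the number of levels or on the ratios $s_i/s_j$.

### *A. Arbitrary models*

**Theorem 1.** *Let $\Lambda\ge8\log n$ and $4\le\Gamma\le\infty$, and set*

$$m_*=\tilde s+\frac{H}{\log\kappa},\qquad \kappa=\min\Big\{\Gamma,\;2+\frac H\Lambda\Big\}. \tag{2}$$

1. *Every model with $\log|\mathcal F|\le\Lambda$ is recovered with constant $\Gamma$ by some real matrix with at most $Cm_*$ rows.*
2. *Let $\mathcal F$ consist of $\lfloor e^\Lambda\rfloor$ independent, uniformly random sets with exactly $s_j$ elements in each level $j$. With probability at least $1-e^{-n}$, every complex matrix that recovers $\mathcal F$ with constant $\Gamma$ has at least $cm_*$ rows.*

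**Example 1.** Fix $A\ge1$ and $0<\varepsilon<1$. If $n\le\tilde s^A$ and $\log|\mathcal F|\le\tilde s^{1-\varepsilon}$, then $O_{A,\varepsilon}(\tilde s)$ measurements give exact recovery. This is the order needed even when the support is known.

The rooted subtrees of size $s\ge8\log n$ in a wavelet tree form a one-level model with $\log|\mathcal F|=O(s)$. They are recovered exactly from $O(sL/\log(2+L))$ measurements, where $L=\log(en/s)$.

The matrix in part 1 depends on the model only through the order of its columns. This is shown by the next theorem, which also covers noise.

**Theorem 2.** *Let $I\ge1$ be an integer, let $\Lambda\ge\log n$, and put $m_0=\tilde s+H/I+2^{11I}\Lambda$. There is a real matrix $U$ with at most $Cm_0$ rows, and columns of Euclidean norm at most 1, with the following property.*

*Let $S$ be the image of any fixed $(\mathbf s,\mathbf M)$-sparse set under a uniformly random permutation in levels. With probability greater than $1-e^{-\Lambda}$, all $w,\tilde w$ with $\|\tilde w\|_1\le\|w\|_1$ satisfy*

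$$\|w-\tilde w\|_1\le16^I\Big(8\|w_{S^c}\|_1+C\sqrt{m_0}\,\|U(w-\tilde w)\|_2\Big). \tag{3}$$

**Remark 1** (The permutations in levels test). In [1], success on random permutations in levels is used as evidence for uniform recovery in levels. For general matrices this inference fails. Suppose that $\tilde s=o(H)$, $R\ge n$ and $\log R=o(H)$. Theorem 2, with $\Lambda=2\log R$ and slowly growing $I$, gives a matrix with $o(H)$ rows. On any fixed $(\mathbf s,\mathbf M)$-sparse vector, it passes $R$ trials with probability at least $1-1/R$. Yet by Theorem 1, recovering the whole class requires $cH$ rows.

### *B. Images with edges*

Let $N=2^J\ge16$ and $n=N^2$. We use a periodic orthonormal wavelet transform DWT. At each scale $0\le j<J$ it has three subbands, each indexed by $\{0,\dots,2^j-1\}^2$. The scaling coefficient is included in scale 0.

Fix an integer $K\ge2$. A *Lipschitz edge* is the graph, in either coordinate direction, of a $K$-Lipschitz function $f:[0,1]\to[-K,K]$. It is *smooth* if also $f\in C^2$ and $|f''|\le K$.

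Given $K$ edges with union $Z$, take all indices at scale 0, together with the indices $x$ at each scale $j\ge1$ for which $\operatorname{dist}(x,2^jZ)\le K$. These sets form a model $\mathcal E_1$ for Lipschitz edges, and a smaller model $\mathcal E_2$ for smooth edges.

For large $K$, such sets contain the wavelet supports of images that are polynomial between the edges. Here the wavelets must have compact support and enough vanishing moments, and the sides of the square count as edges.

**Theorem 3.** *The following hold, with implied constants depending only on $K$.*

1. *For $0<\varepsilon\le1$, some matrix with $O(N/\varepsilon)$ rows recovers $\mathcal E_2$ with constant $\max\{4,N^\varepsilon\}$.*
2. *Some matrix with entries in $\{0,1\}$ and at most $N\exp(O(\sqrt{\log\log N}))$ rows recovers $\mathcal E_1$ with constant 4.*
3. *If $P_\Omega\,\mathrm{DFT}\,\mathrm{DWT}^{-1}$ recovers $\mathcal E_2$ exactly, where $P_\Omega$ keeps the frequencies in $\Omega$, then $|\Omega|\ge\frac N4\log_3\frac N2$.*

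**Remark 2.** If the levels are the wavelet scales, any sparsity in levels class containing $\mathcal E_2$ includes all $N/2$-sparse vectors in a finest subband. It therefore needs order $N\log N$ measurements. Parts 1 and 2 beat every guarantee for such a class. Part 3 shows that for Fourier sampling, restricting to edges does not remove this lower bound.

Part 2 does not follow from Theorem 1, since a random model allows no gain at $\Gamma=4$. It uses the geometry of edges, and its construction involves no randomness.

## IV. Sampling an arbitrary model

We use three standard facts.

- **(F1)** Given $R$ real subspaces of dimension at most $k$, some real matrix $G$ with $O(k+\log R)$ rows satisfies $\frac12\|y\|_2\le\|Gy\|_2\le\frac32\|y\|_2$ on all of them [6], [13]. The same inequalities then hold on their complexifications.
- **(F2)** There are at least $e^{D/8}$ words in $\{0,1\}^D$ with mutual Hamming distances at least $D/4$. Over an alphabet of size $P$, there are at least $2^{-L}P^{L/d}$ words of length $L$, any two of which agree in at most $L/d$ places. Both follow from the greedy Gilbert–Varshamov argument.
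- **(F3)** The unit ball of a real normed space of dimension $r$ contains at most $(1+2/\theta)^r$ points with mutual distances greater than $\theta$. It is covered by that many balls of radius $\theta$ [14, Appendix C].

### *A. A weighted block estimate*

For a block vector $z=(z_Q)$ with $z_Q\in\mathbb C^{d_Q}$, write $\|z\|_{2,1}=\sum_Q\|z_Q\|_2$. The following is a block version of an argument of Rauhut and Ward [12].

**Lemma 2.** *Let $0<\nu\le1$. Suppose that weights $\omega_Q$ satisfy $1\le d_Q\le\omega_Q\le t$ and $\sum_Qe^{-\omega_Q}\le t$. There is a real matrix $\Phi$ with $O(t/\nu^2)$ rows such that*

$$\sum_{Q\in\mathcal T}\|z_Q\|_2\le\nu\|z\|_{2,1}+2\sqrt t\,\|\Phi z\|_2$$

*for all $z$ and all sets $\mathcal T$ of total weight at most $t$. Also, $\|\Phi z\|_2\le\frac32\|z\|_2$ if $z$ has only one non-zero block.*

*Proof.* Put $k=18t/\nu^2$. The number of sets of weight at most $3k$ is at most $e^{3k}\prod_Q(1+e^{-\omega_Q})\le e^{3k+t}$. Each supports a subspace of dimension at most $3k$. Take $G$ from (F1) for these subspaces, and define $\Phi z=Gy$, where $y_Q=z_Q/\sqrt{\omega_Q}$. The last claim is then immediate.

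Order the blocks outside $\mathcal T$ by decreasing $\|z_Q\|_2/\omega_Q$. Cut them into consecutive groups $\mathcal G_1,\mathcal G_2,\dots$ of weight at most $2k$, all but the last having weight at least $k$. For $a\ge2$ and $Q\in\mathcal G_a$ we have $\|z_Q\|_2/\omega_Q\le\|z_{\mathcal G_{a-1}}\|_{2,1}/k$. Hence $\|y_{\mathcal G_a}\|_2\le\sqrt{2/k}\,\|z_{\mathcal G_{a-1}}\|_{2,1}$, and so

$$\|y_{\mathcal T}\|_2\le2\|Gy_{\mathcal T\cup\mathcal G_1}\|_2\le2\|Gy\|_2+3\sqrt{2/k}\,\|z\|_{2,1}.$$

By Cauchy–Schwarz, $\sum_{Q\in\mathcal T}\|z_Q\|_2\le\sqrt t\,\|y_{\mathcal T}\|_2$, which completes the proof. ∎

### *B. The matrix*

We arrange each level into a hierarchy of cells. At each depth we compress the moments of order 0, 1 and 2 of the signal on the cells.

Let $q_j=\max\{2^{22},\lceil(n_j/s_j)^{1/I}\rceil\}$, so that $\log q_j\le16+I^{-1}\log(n_j/s_j)$. Write each index in level $j$ as

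$$k=M_{j-1}+1+k_0+s_j(k_1+q_jk_2+\dots+q_j^{I-1}k_I),$$

with $0\le k_0<s_j$ and $0\le k_a<q_j$ for $a\ge1$. For $1\le i\le I$, a *cell of depth $i$* is a class of indices sharing their level and their digits $k_0,\dots,k_i$. Any two cells are nested or disjoint, and cells of depth $I$ are singletons.

Put $D_j=\lceil8\log q_j\rceil$. By (F2) there are unit vectors $\xi_{j,0},\dots,\xi_{j,q_j-1}$ in $\{\pm D_j^{-1/2}\}^{D_j}$ with mutual distances at least 1. For $k$ in level $j$, define

$$u_i(k)=\sum_{a=i+1}^I4^{i-a}\xi_{j,k_a}.$$

Then $\|u_i(k)\|_2\le1/3$. If $k,k'$ share a cell of depth $i$ and first differ in digit $a$, then

$$\|u_i(k)-u_i(k')\|_2\ge4^{i-a}\big(1-\tfrac23\big)=4^{i-a}/3. \tag{4}$$

Let $T_i$ map $\mathbb C^n$ to block vectors indexed by the cells of depth $i$, by

$$(T_ih)_Q=\sum_{k\in Q}h_k\,\big(1,\;u_i(k),\;\|u_i(k)\|_2^2\big).$$

Its $k$th column $c_i(k)$ has one non-zero block, of norm at most $1.1$.

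Give a cell of depth $i$ in level $j$ the weight $\omega_Q=9i\log q_j\ge D_j+2$. Set

$$t_1=9\sum_js_j\log q_j,\qquad t_{i+1}=144\,(2^{-11i}\tilde s+\Lambda+I)\quad(1\le i<I).$$

Weights at depth 1 are at most $t_1$, and all weights are at most $144I+9\log n$. At depth $i$ we also have $\sum_Qe^{-\omega_Q}\le\sum_js_jq_j^{-8i}\le t_i$. Thus Lemma 2 applies at depth $i$ with $t=t_i$ and $\nu_i=32^{-i}/28$, and gives a matrix $\Phi_i$.

Let $U$ be the stack of the matrices $2^{-i}\Phi_iT_i$. Its squared column norms are at most $1.65^2/3<1$. It has $O(m_0)$ rows, because

$$\sum_{i=1}^I2^{10i}t_i=O\big(\tilde s+H/I+2^{10I}(\Lambda+I)\big)=O(m_0). \tag{5}$$

### *C. Proof of Theorem 2*

For $p\in S$, let $i_p\ge1$ be the least depth at which the cell of $p$ contains no other point of $S$. Call this cell $Q_p$. The cells $Q_p$ are pairwise disjoint. Say that $S$ is *well spread* if, for every $i$, the cells $Q_p$ with $i_p=i$ have total weight at most $t_i$. For $i=1$ this always holds.

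*Step 1: a permuted set is well spread.* Reveal the points of $S$ in level $j$ one at a time. Let $X_{ij}$ count those that land in an already occupied cell of depth $i$.

If $s_jq_j^i\ge n_j$, the cells are singletons and $X_{ij}=0$. Otherwise $s_j\le n_j/2$, and each cell has at most $1+n_j/(s_jq_j^i)$ elements. Each draw then lands in an occupied cell with conditional probability at most $2q_j^{-i}$. Hence $Y_i=\frac i2\sum_jX_{ij}\log q_j$ satisfies

$$\mathbb E\,e^{Y_i}\le\prod_j(1+2q_j^{-i/2})^{s_j}\le\exp(2^{1-11i}\tilde s).$$

By Markov's inequality, $Y_i\le2^{1-11i}\tilde s+\Lambda+i$ for all $i$, except with probability at most $\sum_{i\ge1}e^{-\Lambda-i}<e^{-\Lambda}$.

At most $2X_{ij}$ points $p$ in level $j$ have $i_p>i$. So the cells $Q_p$ with $i_p=i+1$ have total weight at most

$$18(i+1)\sum_jX_{ij}\log q_j\le72Y_i\le t_{i+1}.$$

From now on $S$ is well spread and $h\in\mathbb C^n$ is arbitrary.

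*Step 2: the moments control $h_S$.* For $k\in Q_p$, put $v_k=u_{i_p}(k)-u_{i_p}(p)$ and $g_k=\|v_k\|_2^2$. For $k$ outside all the $Q_p$, put $g_k=1$. Then $g_k=0$ on $S$, and by (4) we have $16^{-I}\le g_k\le1$ off $S$. Define

$$W=\sum_kg_k|h_k|,\qquad z_p=(T_{i_p}h)_{Q_p},\qquad E=\sum_{p\in S}\|z_p\|_2.$$

Write $z_p=(z^0,z^1,z^2)$ and $u=u_{i_p}(p)$. The moments centred at $p$ are

$$\alpha_p=\sum_{k\in Q_p}h_k=z^0,\qquad\beta_p=\sum_{k\in Q_p}h_kv_k=z^1-z^0u,$$

$$\gamma_p=\sum_{k\in Q_p}h_kg_k=z^2-2u^Tz^1+\|u\|_2^2z^0.$$

Thus $|\alpha_p|\le\|z_p\|_2$, while $\|\beta_p\|_2$ and $|\gamma_p|$ are at most $2\|z_p\|_2$. We also have

$$h_p=\alpha_p-\gamma_p-\sum_{k\in Q_p\setminus\{p\}}(1-g_k)h_k.$$

Taking absolute values and summing over $p$ gives

$$\|h_S\|_1\le\|h_{S^c}\|_1-W+3E. \tag{6}$$

*Step 3: $E$ and $W$ control all the moments.* We claim that for every $i$,

$$\|T_ih\|_{2,1}\le4\cdot16^i(E+W). \tag{7}$$

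Fix $i$ and $p\in S$. Let $R_pv$ be the block vector equal to $4^{i-i_p}(0,v,2u_i(p)^Tv)$ at the depth-$i$ cell of $p$, and zero elsewhere. It is linear in $v$, and $\|R_pv\|_{2,1}\le4^i\|v\|_2$. For $k\in Q_p$ we have

$$\|c_i(k)-c_i(p)-R_pv_k\|_{2,1}\le4\cdot16^ig_k. \tag{8}$$

To see this, suppose first that $k$ and $p$ share a cell of depth $i$. Then $u_i(k)-u_i(p)=4^{i-i_p}v_k$, and the left side of (8) equals $16^{i-i_p}g_k$. Otherwise they first differ in a digit $a\le i$. Since $i_p\ge1$, (4) gives $4^i\|v_k\|_2\ge1$. The left side is then at most $2.2+4^i\|v_k\|_2\le4\cdot16^ig_k$.

Multiplying by $h_k$ and summing over $Q_p$ yields

$$\Big\|\sum_{k\in Q_p}h_kc_i(k)\Big\|_{2,1}\le1.1|\alpha_p|+4^i\|\beta_p\|_2+4\cdot16^i\sum_{k\in Q_p}g_k|h_k|.$$

An index outside all the $Q_p$ contributes at most $1.1|h_k|=1.1g_k|h_k|$. Adding these bounds proves (7).

*Step 4: conclusion.* Apply Lemma 2 at each depth $i$ to the cells $Q_p$ with $i_p=i$. By (7) and (5),

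$$E\le\sum_i\Big(\nu_i\|T_ih\|_{2,1}+2^{i+1}\sqrt{t_i}\,\|Uh\|_2\Big)\le\frac{E+W}7+C\sqrt{m_0}\,\|Uh\|_2.$$

So $3E\le W/2+C\sqrt{m_0}\,\|Uh\|_2$, after enlarging $C$. Since $W\ge16^{-I}\|h_{S^c}\|_1$, (6) becomes

$$\|h_S\|_1\le\big(1-\tfrac12 16^{-I}\big)\|h_{S^c}\|_1+C\sqrt{m_0}\,\|Uh\|_2.$$

Lemma 1(i) now gives (3). ∎

### *D. Proof of Theorem 1, part 1*

Suppose first that $\kappa<2^{22}$. Apply Lemma 2 with blocks of dimension 1, weight $\log(en_j/s_j)$ in level $j$, $t=H$ and $\nu=1/4$. By Lemma 1(i), the resulting matrix recovers every model with constant 4. It has $O(H)=O(m_*)$ rows.

Otherwise take $I=\lfloor(\log_2\kappa)/22\rfloor$ in Theorem 2. Then $8\cdot16^I\le\kappa\le\Gamma$. Since $H/\Lambda\ge\kappa/2$, we also have $2^{11I}\Lambda\le2H/\sqrt\kappa$, so $m_0=O(m_*)$. By a union bound, some permutation in levels makes (3) hold for the images of all members of $\mathcal F$. Reordering the columns of $U$ accordingly gives the required matrix. ∎

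## V. Why fewer measurements do not suffice

We prove part 2 of Theorem 1. A volume argument, in the spirit of [8], [9], shows that most supports have a competitor of almost the same ℓ¹ norm. Adding a few indices of the competitor to the support then destroys recovery.

Exact recovery on one set of size $\tilde s$ forces $m\ge\tilde s$. We may therefore assume that $H\ge C_0\tilde s$ for a large absolute constant $C_0$. Then $n$ is large and $\kappa\le n$. Put $\delta=(12\kappa)^{-2}$.

### *A. Near ties*

In level $j$, choose $\lfloor s_j/2\rfloor$ disjoint groups of $\lfloor2n_j/s_j\rfloor$ indices each. There are $k\le\tilde s/2$ groups in all, each of size at least 2. Let $H'$ be the sum of the logarithms of their sizes. Then $H/4\le(H-\tilde s)/3\le H'\le H$.

Give each index in a group of size $q$ the weight $(\log q)/H'$. A *transversal* $X$ contains one index from each group, so there are $e^{H'}$ of them. Let $x$ be the vector equal to the weights on $X$ and zero elsewhere, so that $\|x\|_1=1$.

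Let $A$ be a real $r\times n$ matrix of rank $r$, where

$$r\log(5/\delta)\le H'/4. \tag{9}$$

Give $\mathbb R^r$ the norm $\|y\|_A=\min\{\|z\|_1:Az=y\}$. Call $X$ *tied* if there is a transversal $X'$, with vector $x'$, such that $X'\setminus X$ has weight at least $1/2$ and $\|A(x-x')\|_A\le\delta$.

By (F3), the unit ball is covered by at most $(5/\delta)^r$ sets of diameter at most $\delta$. Suppose that one of them contains $Ax$ for an untied $X$. Every transversal mapped into that set differs from $X$ on groups of total weight less than $1/2$. There are at most $2^ke^{H'/2}$ such transversals. The proportion of untied transversals is therefore at most $(5/\delta)^r2^ke^{-H'/2}\le1/2$.

For a tied $X$, there is $z=x-x'-\zeta\in\ker A$ with $\|\zeta\|_1\le\delta$. It satisfies $1-\delta\le\|z\|_1\le3$. If $T\subseteq X'\setminus X$ and $S\supseteq X\cup T$, then

$$\|z_{S^c}\|_1-\|z_S\|_1\le\delta-2\,\mathrm{weight}(T). \tag{10}$$

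### *B. Bad supports are not too rare*

Put $\theta=\delta$ if $\kappa=\Gamma$, and $\theta=-3\delta$ otherwise. Call $S$ *bad for $A$* if some real $z\in\ker A$ satisfies

$$1-\delta\le\|z\|_1\le3,\qquad\|z_{S^c}\|_1-\|z_S\|_1\le\theta.$$

We claim that, under (9), a uniformly random set with $s_j$ elements in each level is bad with probability at least $e^{-\Lambda/2}/(2n)$.

Let $\mathcal T$ be the family of inclusion-minimal partial transversals of weight at least $2\delta$. Delete one index from a member of $\mathcal T$. The groups that remain have sizes with product less than $e^{2\delta H}$, so there are at most $3\delta H$ of them. Using $\sum_{i\le u}\binom ki\le\delta^{-u}(1+\delta)^k$, we obtain

$$|\mathcal T|\le n\,e^{2\delta H}\delta^{-3\delta H}(1+\delta)^k\le n\,e^{6\sqrt\delta H}=n\,e^{H/(2\kappa)}.$$

If $\kappa\ne\Gamma$, this is at most $ne^{\Lambda/2}$.

Choose a transversal $X$ and a set $T\in\mathcal T$ uniformly and independently. The set $X\cup T$ is $(\mathbf s,\mathbf M)$-sparse. Enlarge it to have exactly $s_j$ elements in each level, and apply an independent uniform permutation in levels. The result is a uniformly random set of the required kind.

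Condition on the permutation, and apply Section V-A to the matrix with correspondingly permuted columns. Then $X$ is tied with probability at least $1/2$. If $\kappa=\Gamma$, this already makes the set bad, by (10) with the empty set in place of $T$. Otherwise, $X'\setminus X$ contains a member of $\mathcal T$, and we choose that member with probability $1/|\mathcal T|$. In that event (10) again makes the set bad. This proves the claim.

### *C. All matrices at once*

Consider the matrices $A$ that satisfy (9), contain the $r\times r$ identity among their columns, and have entries in $[-1,1]$ that are multiples of $1/\lceil n/\delta\rceil$. There are $\exp(O(n^2\log n))$ of them.

For each one, the probability that $\mathcal F$ has no bad member is at most

$$\exp\big(-e^{\Lambda/2}/(4n)\big)\le\exp(-n^3/4).$$

So with probability at least $1-e^{-n}$, the family $\mathcal F$ has a bad member for every such $A$. Assume that this event occurs.

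Let $U\in\mathbb C^{m\times n}$ recover $\mathcal F$ with constant $\Gamma$. The real vectors in $\ker U$ form the kernel of a real $r\times n$ matrix $A_0$ of rank $r\le2m$. Suppose that (9) holds.

Multiply $A_0$ on the left by the inverse of an $r\times r$ submatrix of largest absolute determinant. It then contains the identity and, by Cramer's rule, has entries in $[-1,1]$. Rounding gives one of the matrices $A$ above, with each column changed by at most $\delta$ in ℓ¹ norm.

Take $S\in\mathcal F$ bad for $A$, with witness $z$. Then $\|A_0z\|_1\le3\delta$. Correcting $z$ on the identity columns gives $h\in\ker U$ with $\|h-z\|_1\le3\delta$. Hence

$$\|h\|_1\ge\tfrac12,\qquad\|h_{S^c}\|_1-\|h_S\|_1\le\theta+3\delta.$$

If $\kappa=\Gamma$, the last bound is $4\delta<1/\Gamma$. Otherwise it is 0. Both cases contradict Lemma 1(ii). Thus (9) fails, and $m\ge cH/\log\kappa$. Together with $m\ge\tilde s$, this proves part 2 of Theorem 1. ∎

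## VI. Sampling images with edges

Consider an edge $x_2=f(x_1)$ and put $F(t)=2^jf(2^{-j}t)$. An index $x$ at scale $j$ that lies within distance $K$ of the rescaled edge satisfies

$$|x_2-F(x_1)|\le K^2+K. \tag{11}$$

The other orientation is symmetric.

### *A. Smooth edges*

*Proof of Theorem 3, part 1.* The functions on $[0,1]$ with $|f|,|f'|,|f''|\le K$ have a $1/N$-net in the uniform norm of size $\exp(O(\sqrt N))$ [15]. Replace each $f$ by a nearby element of the net, and increase the right side of (11) by 1.

This places every member of $\mathcal E_2$ inside a member of a model $\mathcal F$ with $\log|\mathcal F|=O(\sqrt N)$. Taking the scales as levels, its local sparsities can be chosen as $s_j=\min\{n_j,C_K2^j\}$ for an integer $C_K\ge4$. Then $\tilde s\asymp N$, $H\asymp N\log N$ and $\sigma_{\mathcal F}\le\sigma_{\mathcal E_2}$. Apply Theorem 1 with $\Lambda\asymp\sqrt N$ and $\Gamma=\max\{4,N^\varepsilon\}$. Since $\log\kappa$ is at least a constant multiple of $\varepsilon\log N$, we get $m_*=O(N/\varepsilon)$. ∎

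### *B. Deterministic sampling of Lipschitz edges*

The main tool is a hypergraph made of large induced matchings, as in the graphs of Ruzsa and Szemerédi [16]. The construction adapts that of Fischer et al. [17].

**Lemma 3.** *Let $d\ge2$ be an integer and let $D$ be a multiple of 4. Let $\mathcal C\subseteq\{0,1\}^D$ have minimum distance at least $D/4$, and put $b=(dD)^{D+1}/(4d^2)$. There is a set $V$ of size $4d^2b$, with $d$-element subsets $P(\lambda,u)$ for $\lambda\in\mathcal C$ and $0\le u<b$, such that:*

1. *for fixed $\lambda$, the sets $P(\lambda,u)$ are pairwise disjoint;*
2. *their union $V_\lambda$ contains at most one point of each $P(\lambda',u')$ with $\lambda'\ne\lambda$.*

*Proof.* Take $V=\mathbb Z_{dD}^{D+1}$. Put $v_\lambda=(1,\lambda)$ and

$$\varphi_\lambda(z)=\|\lambda\|_1z_0+\sum_{i=1}^D(1-2\lambda_i)z_i\pmod{dD}.$$

The map $\varphi_\lambda$ is a surjective homomorphism, and $\varphi_\lambda(v_{\lambda'})$ is the Hamming distance between $\lambda$ and $\lambda'$.

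Let $V_\lambda=\varphi_\lambda^{-1}\{0,\dots,D/4-1\}$. It has $db$ elements and is invariant under adding $v_\lambda$. Each orbit has length $dD$. Cut the orbits into progressions of length $d$ and step $v_\lambda$, and call these $P(\lambda,u)$.

If $\lambda'\ne\lambda$, the values of $\varphi_\lambda$ at two points of $P(\lambda',u')$ differ, up to sign, by an integer in $[D/4,(d-1)D]$. They cannot both lie in $\{0,\dots,D/4-1\}$ modulo $dD$. ∎

**Lemma 4.** *Fix integers $K,d\ge2$. For $R\ge16$ there is a matrix $A$ with entries in $\{0,1\}$, columns indexed by $\{0,\dots,R-1\}^2$, and at most $R\exp(O_{K,d}(\sqrt{\log\log R}))$ rows, with the following property. If $|y-y'|\le K|x-x'|$ for all $(x,y),(x',y')\in S$, then*

$$\|h_S\|_1\le\frac2d\|h\|_1\quad\text{for all }h\in\ker A.$$

*Proof.* *Parameters.* Put $\rho=\lceil e^{\sqrt{\log\log R}}\rceil$ and $D_a=16d\rho^{a-1}$ for $a\ge1$. By (F2), choose codes $\mathcal C_a$ of length $D_a$, minimum distance at least $D_a/4$ and size at least $e^{D_a/8}$. Lemma 3 gives $V_a$, $b_a$ and sets $P_a(\lambda,u)$.

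Let $\ell_a=b_1\cdots b_a$ and $\ell_0=1$. If $R<b_1$, the identity matrix suffices. Otherwise let $p\ge1$ be maximal with $\ell_p\le R$. Since $b_p\ge e^{D_p}$, we have $D_p\le\log R$ and $p\le1+\sqrt{\log\log R}$.

Set $L=\lceil32d\rho\log(dD_{p+1})\rceil$. For $a\le p$,

$$2^{-L}|\mathcal C_a|^{L/d}\ge e^{LD_a/(16d)}\ge b_{a+1}.$$

By (F2), there are $b_{a+1}$ words in $\mathcal C_a^L$, any two agreeing in at most $L/d$ places. Number them $0,\dots,b_{a+1}-1$.

*The matrix.* For an index $(x,y)$, put

$$x^{(a)}=\lfloor x/\ell_a\rfloor,\qquad y^{(a)}=\lfloor y/(K\ell_a)\rfloor.$$

Note that $y^{(a+1)}=\lfloor y^{(a)}/b_{a+1}\rfloor$ and $y^{(p+1)}=0$. The *class* of $(x,y)$ consists of $y\bmod K\ell_1$ and the parities of $y^{(1)},\dots,y^{(p)}$.

For $1\le t\le L$, let $\lambda_a^t(y)\in\mathcal C_a$ be letter $t$ of the word numbered $y^{(a)}\bmod b_{a+1}$. The $t$-*box* of $(x,y)$ is

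$$\prod_{a=1}^pP_a\big(\lambda_a^t(y),\;x^{(a-1)}\bmod b_a\big)\times\{x^{(p)}\}.$$

It consists of $d^p$ points of $V_1\times\dots\times V_p\times\{0,\dots,\lceil R/\ell_p\rceil-1\}$.

The matrix $A$ has one row for each class, each $t$ and each point of this product. That row sums $h$ over the indices of the class whose $t$-box contains the point. The number of rows is at most

$$K\ell_12^p\cdot L\cdot(4d^2)^p\cdot2R=R\exp\big(O_{K,d}(\sqrt{\log\log R})\big).$$

*Overlaps.* The classes are measured separately, so we may work within one class. We use two observations.

- **(a)** For $1\le a\le p$, two points of $S$ with the same $x^{(a)}$ have the same $y^{(a)}$. Indeed, their values of $y^{(a)}$ differ by at most 1 and have equal parity.
- **(b)** For $0\le a\le p$, two indices with intersecting $t$-boxes and the same $y^{(a+1)}$ have the same $x^{(a)}$. Indeed, their labels in factors $a+1,\dots,p$ agree. By part 1 of Lemma 3, so do the corresponding digits of $x$. The last factor shows that their values of $x^{(p)}$ agree.

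Fix $(x,y)$. Let $(x',y')\in S$ be a different index whose $t$-box meets that of $(x,y)$ for some $t$. If $y^{(1)}=y'^{(1)}$, then the class gives $y=y'$ and (b) gives $x=x'$, a contradiction. So there is a largest $a\in\{1,\dots,p\}$ with $y^{(a)}\ne y'^{(a)}$. By (b), $x^{(a)}=x'^{(a)}$. By (a), this is impossible if $(x,y)\in S$. Thus, for each $t$, the boxes of the points of $S$ are pairwise disjoint.

Now let $(x,y)\notin S$. We claim that $a$ and $y'^{(a)}$ do not depend on the choice of $(x',y')$ or $t$. Suppose that $(x'',y'')$ is another choice, with index $a''\le a$. Then $x''^{(a)}=x^{(a)}=x'^{(a)}$, so (a) gives $y''^{(a)}=y'^{(a)}\ne y^{(a)}$. Hence $a''=a$, which proves the claim.

Since $y^{(a+1)}=y'^{(a+1)}$, the numbers $y^{(a)}$ and $y'^{(a)}$ differ modulo $b_{a+1}$. So $\lambda_a^t(y)\ne\lambda_a^t(y')$ for all but at most $L/d$ values of $t$. When the labels differ, part 2 of Lemma 3, applied in factor $a$, shows that the boxes of $S$ cover at most a fraction $1/d$ of the $t$-box of $(x,y)$. Averaged over $t$, the covered fraction is at most $2/d$.

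*Conclusion.* Let $Ah=0$ and $k\in S$. Each point of the $t$-box of $k$ gives an equation. It bounds $|h_k|$ by the sum of $|h_{k'}|$ over those $k'\notin S$ whose $t$-box contains that point. Average over the $d^p$ points and over $t$, and sum over $k\in S$. This gives $\|h_S\|_1\le\frac2d\|h_{S^c}\|_1$ within the class. Summing over the classes finishes the proof. ∎

*Proof of Theorem 3, part 2.* By (11), a member of $\mathcal E_1$ is covered, in each subband of scale $j\ge1$, by $K'=K(2K^2+2K+1)$ sets. Each has the form $x_2=\lfloor F(x_1)\rfloor+i$ with $i$ an integer, or is the transpose of such a set. Since $K$ is an integer, these sets satisfy the condition of Lemma 4 in the appropriate orientation.

Take $d=8K'$. Measure the scales with $2^j<16$ directly. On every other subband, use the matrix of Lemma 4 in both orientations. Every kernel vector then satisfies $\|h_S\|_1\le\|h\|_1/4$ for all $S\in\mathcal E_1$, so Lemma 1(i) applies. Since $\sum_{j<J}2^j<N$, the number of rows is as claimed. ∎

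### *C. Fourier sampling patterns*

*Proof of Theorem 3, part 3.* Put $R=N/2$. A finest subband consists of the translates $\psi(\cdot-2x)$, $x\in\mathbb Z_R^2$, of one vector $\psi$. For $h$ supported in this subband, the sample at frequency $\eta$ is

$$\hat\psi(\eta)\sum_xh_xe^{-2\pi i\,\eta\cdot x/R}.$$

Choose a residue $a$ modulo $R$ such that the number $r$ of frequencies $\eta\in\Omega$ with $\eta_1\equiv a$ is at most $|\Omega|/R$. Let $h_x=e^{2\pi iax_1/R}z(x_2)$ with $z\in\mathbb R^R$. All samples with $\eta_1\not\equiv a$ vanish. So $h$ is in the kernel whenever $Az=0$, for a real matrix $A$ of rank at most $2r$.

Suppose that $R>3^{2r}$. Apply (F3) to the norm $\|\cdot\|_A$ on the range of $A$. Two columns, numbered $y\ne y'$, are then at distance at most 1. Hence there is $z=e_y-e_{y'}-\zeta\in\ker A$ with $\|\zeta\|_1\le1$, where $e_y$ denotes a coordinate vector.

The corresponding $h$ has more than half of its ℓ¹ norm on the rows $x_2=y$ and $x_2=y'$. These rows lie in one member of $\mathcal E_2$, which contradicts Lemma 1(ii). Therefore $|\Omega|\ge rR\ge\frac R2\log_3R$. ∎

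Theorem 1 gives the correct order for random models, and Theorem 3 shows that particular models can be cheaper. The order for an individual model remains open in general. For wavelet trees with $s=\lfloor\sqrt n\rfloor$, we conjecture that every matrix needs $s(\log n)^{1-o(1)}$ rows for exact recovery by (1). This would make the bound in Example 1 nearly optimal.

## References

[1] A. Bastounis and A. C. Hansen, "On random and deterministic compressed sensing and the Restricted Isometry Property in Levels," in *Proc. SampTA*, 2015.

[2] A. Bastounis and A. C. Hansen, "On the absence of the RIP in real-world applications of compressed sensing and the RIP in levels," arXiv:1411.4449, 2014.

[3] B. Adcock, A. C. Hansen, C. Poon, and B. Roman, "Breaking the coherence barrier: A new theory for compressed sensing," *Forum Math. Sigma*, vol. 5, 2017.

[4] C. Li and B. Adcock, "Compressed sensing with local structure: Uniform recovery guarantees for the sparsity in levels class," *Appl. Comput. Harmon. Anal.*, vol. 46, 2019.

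[5] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inform. Theory*, vol. 56, no. 4, 2010.

[6] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inform. Theory*, vol. 55, no. 4, 2009.

[7] P. Indyk and I. Razenshteyn, "On model-based RIP-1 matrices," arXiv:1304.3604, 2013.

[8] N. Linial and I. Novik, "How neighborly can a centrally symmetric polytope be?" *Discrete Comput. Geom.*, vol. 36, 2006.

[9] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. SODA*, 2010.

[10] A. Barvinok, S. J. Lee, and I. Novik, "Explicit constructions of centrally symmetric k-neighborly polytopes and large strictly antipodal sets," arXiv:1203.6867, 2012.

[11] E. J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," *J. Fourier Anal. Appl.*, vol. 19, 2013.

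[12] H. Rauhut and R. Ward, "Interpolation via weighted ℓ¹ minimization," *Appl. Comput. Harmon. Anal.*, vol. 40, 2016.

[13] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[15] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in functional spaces," *Amer. Math. Soc. Transl. (2)*, vol. 17, 1961.

[16] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*. North-Holland, 1978.

[17] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *Proc. STOC*, 2002.

[18] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.
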